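# The Price of Self-Consistency in Linear Memory Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory tree is self-consistent if every stored key is routed back to its own memory. We ask how well such a tree can retrieve a memory from a *noisy* copy of its key, and we determine the answer for Gaussian keys and linear routers. With $n$ memories, a query at angle $\theta$ from its key, and $K$-balanced nodes, the optimal cost of a search with backtracking is $n^{\sigma_K(\theta)+o(1)}$ for an explicit function $\sigma_K$. The lower bound holds for every training method and for forests of $n^{o(1)}$ trees. For nearly balanced trees, $\sigma_K(\theta)$ is within four percent of $\sin\theta$. Equally balanced trees reach the exponent $\sin^2\theta+\epsilon$ once either self-consistency or linearity is dropped. We also find the optimal recall of a query that visits a single leaf.

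## 1 Introduction

A useful memory responds to cues that only resemble what was stored. The Contextual Memory Tree (CMT) of Sun et al. (2019) pursues this goal with a balanced binary tree of learned routers, which are linear in their implementation. Its Reroute operation moves each memory to the leaf where the routers send its key, so that the tree becomes *self-consistent*. Sun et al. suggest that self-consistency can by itself give nearest-neighbor performance. They also remark that tighter balance hurts prediction in practice.

These observations raise a question about the structure, whatever its learning rule: **how well can the best self-consistent tree generalize from its keys to nearby queries?** We study the standard random instance of near neighbor search.

1. Keys $X_1,\dots,X_n$ are drawn independently from $N(0,I_D)$, and a tree is built from them by any method.
2. A *target* $J$ is drawn uniformly. The query is $Y=\cos\theta\,X_J+\sin\theta\,N$, with fresh noise $N\sim N(0,I_D)$.
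3. The tree is searched, with backtracking, until the target is found.

Table 1 summarizes the answer. Self-consistency, linear routers and near balance together force a query exponent of about $\sin\theta$. Any two of them allow about $\sin^2\theta$. For $\sin^2\theta=0.1$, the costs are roughly $n^{0.32}$ and $n^{0.1}$.

| | Self-consistent | Linear | $4.3$-balanced | Query exponent |
|---|:-:|:-:|:-:|---|
| Best tree with all three | ✓ | ✓ | ✓ | $\sigma_{4.3}\in[0.97\sin\theta,\ 1.04\sin\theta]$ |
| Look-ahead insertion | | ✓ | ✓ | at most $\sin^2\theta+\epsilon$ |
| Piecewise linear routers | ✓ | | ✓ | at most $\sin^2\theta+\epsilon$ |
| Very lopsided cuts | ✓ | ✓ | | at most $\sin^2\theta+\epsilon$ |

*Table 1. The balance $K=4.3$ is the worked example of Sun et al. In every row, routing a key takes $O(\log n)$ time, with a constant that depends on $\epsilon$.*

One hyperplane leaves about a $\theta$ fraction of queries in doubt. The difficulty is to show that later routers, which are fitted to the data and to the earlier cuts, cannot do better. We prove a form of Borell's noise stability inequality that holds inside every convex cell, and then carry it down the tree with a potential function.

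### 1.1 Existing Approaches

**Partition trees** have mostly been analyzed one splitting rule at a time. Examples are random projection trees (Dasgupta & Sinha, 2015) and k-d trees (Bazzani & Dasgupta, 2026). Pestov (2008) proves lower bounds for general metric trees, but for exact search with certified pruning. Our searches need only encounter the target.

**Learned partitions** include the CMT, the Eigen Memory Tree (Rucker et al., 2022) and the trees of Dong et al. (2020). Khanna et al. (2026) study the computational problem of learning a good partition tree. We bound what the best tree can do, regardless of training time.

**Hashing** with hyperplanes (Charikar, 2002) works in near-linear space if many buckets are probed (Panigrahy, 2006; Lv et al., 2007). Our matching upper bound uses Panigrahy's idea of counting probes by conditional entropy. Andoni et al. (2017) obtain the exponent $\sin^2\theta$ in near-linear space and prove it optimal among their list-of-points data structures. Andoni et al. (2015) bound the quality of a single hash function in terms of its number of parts. These lower bounds concern arbitrary partitions. We know of no earlier bound that separates all adaptive, data-dependent hyperplane trees of logarithmic depth from the exponent $\sin^2\theta$.

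**Gaussian noise stability** settles the case of one router: a halfspace is optimal (Borell, 1985; Kindler et al., 2015). This does not extend directly to many bits, where codes beat coordinates (Chandar & Tchamkerten, 2014). Our Lemma A.1 adapts a Lipschitz estimate of Bakry & Ledoux (1996). Related comparisons with a one-dimensional Gaussian appear in Eldan (2015) and Gopi et al. (2022).

**Tree codes** supply the ideas behind our look-ahead construction: delayed encoding (Jelinek, 1969; see also Aldous, 1992) and the decoding metric of Fano (1963). Our main contribution is the set of lower bounds.

## 2 Memory Trees with Noisy Queries

Throughout, $\theta\in(0,\pi/2)$, $\rho=\cos\theta$ and $\tau=\sin\theta$. The dimension satisfies $D/\ln n\to\infty$ and $D=n^{o(1)}$, so the target is the nearest key to $Y$ with probability $1-o(1)$.

### 2.1 Data Structures

Fix any bound $S=n^{o(1)}$. A *tree* stores each of the $n$ memories in one leaf, with at most $S$ memories per leaf. A *forest* consists of at most $S$ such trees.

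Every node has a *record* of at most $S$ bits. The record of an internal node specifies its router $g$, which sends $x$ right if $g(x)>0$ and left otherwise. Records may also hold centroids, bounding boxes or scorer parameters. The *cell* of a node is the set of points that the routers send to it.

**Definition 2.1.** A tree is **linear** if all its routers are affine. It is **self-consistent** if every key lies in the cell of the leaf that stores it. It is **$K$-balanced** if every child holds at least a $1/K$ fraction of its parent's memories. A forest has one of these properties if all its trees do.

Sun et al. also require the scorer to select the right memory within the leaf. Euclidean distance does so.

A *builder* is any randomized map from the keys to a forest. It may use unlimited time, training queries, rewards and reroutes, but it does not see $J$ or $N$. A run in which the forest lacks a required property counts as a failed search.

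### 2.2 Algorithms

The Query operation of the CMT, without exploration, follows the routers to one leaf. Its *recall* is the probability that this leaf holds the target. Algorithm 1 adds backtracking.

> **Algorithm 1** Search(query $y$)
> 1. Put all roots in the frontier.
> 2. Remove and *open* the frontier node $v$ of highest priority $\pi_v(y)$, breaking ties by address.
> 3. If $v$ is a leaf, score its memories. Otherwise add its children to the frontier.
> 4. Go to step 2.

The priority $\pi_v(y)$ may be any function of $y$, the address of $v$, and the records on the path from the root to $v$ inclusive. This function and the format of records are fixed before the keys are drawn. The model includes best-bin-first search and query-directed multi-probing. Some restriction of this kind is needed, since otherwise the records could serve as storage for an unrelated data structure.

The *cost* of a search is the number of nodes opened and memories scored until the target is scored.

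Algorithm 2 places a memory without following the routers greedily. Let $\ell_v(x)$ be the sum of $\pm g_u(x)$ over the proper ancestors $u$ of $v$, with a plus sign where the path to $v$ turns right.

> **Algorithm 2** LookAheadInsert(key $x$, block length $b$)
> 1. Start with $v$ at the root.
> 2. Among the $2^b$ nodes $b$ levels below $v$, move to the node $v'$ with the largest $\ell_{v'}(x)$.
> 3. Repeat step 2 down to a prescribed depth, then follow the routers to a leaf.

## 3 Properties

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $G\sim N(0,1)$. Let $H$ be the binary entropy in nats. For $p\in(0,1)$ put

$$t_p=\Phi^{-1}(p),\qquad Q_p=\Phi\!\left(\frac{t_p+\rho G}{\tau}\right),\qquad \Psi(p)=\mathbb E\,H(Q_p).$$

Here $Q_p$ is distributed as the posterior probability, given the query, that the key lies in a fixed halfspace of mass $p$. Define

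$$\sigma_K=\sigma_K(\theta)=\min_{1/K\le p\le 1/2}\frac{\Psi(p)}{H(p)}.$$

This is continuous in $K\ge2$, and it is at most $1$ by Jensen's inequality.

### 3.1 Computational Time

**Theorem 3.1 (Query cost).** Fix $\theta$, $K\ge2$ and $\epsilon>0$.

(a) For every builder of self-consistent, $K$-balanced linear forests and every priority function, Search finds the target at cost at most $n^{\sigma_K-\epsilon}$ with probability $n^{-\Omega(1)}$.

(b) If $K>2$, a single such tree with leaves of size $O(\log n)$ achieves cost at most $n^{\sigma_K+\epsilon}$ with probability $1-o(1)$.

The two parts are proved in Appendices A.3 and A.5. The tree in (b) cuts along coordinates and uses no rewards. On this instance, therefore, learning cannot improve the exponent.

To evaluate the exponent, let $r(t)=H(\Phi(t))/\phi(t)$.

**Theorem 3.2 (Square-root law).** For every $\theta$ and $K\ge2$,

$$\frac{r(0)}{r(t_{1/K})}\,\sin\theta\ \le\ \sigma_K\ \le\ \frac{\mathbb E\,r(G)}{r(0)}\,\sin\theta .$$

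Moreover, $\sigma_K>\sin^2\theta$, and $\sigma_K\to\sin^2\theta$ as $K\to\infty$.

The proof is in Appendix A.4. Numerically, the upper coefficient is about $1.0397$. The lower coefficient is $1$ at $K=2$ and about $0.979$ at $K=4.3$. It decays only like $1/\sqrt{\ln K}$, because $r(t)\sim|t|/2$. So for small $\theta$, an exponent of $2\sin^2\theta$ already requires $K=e^{\Omega(1/\theta^2)}$.

In the language of $\Delta$-approximate search, $\cos\theta=1-1/\Delta^2$. At any fixed $K$, the exponent is then $\Theta(1/\Delta)$, whereas $\sin^2\theta=\Theta(1/\Delta^2)$.

A gap remains if balance is replaced by logarithmic depth alone.

**Theorem 3.3 (Depth bound).** Fix $\theta$, $A>0$ and $\epsilon>0$, and choose $K\ge2$ with $H(1/K)\le1/(2A)$. In self-consistent linear forests of depth at most $A\ln n$, Search finds the target at cost at most $n^{(\sigma_K+\sin^2\theta)/2-\epsilon}$ with probability $n^{-\Omega(1)}$.

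The proof is in Appendix A.3.

### 3.2 Self-Consistency

The next theorem shows that the gap comes from storing each key where greedy linear routing sends it.

**Theorem 3.4 (Look-ahead).** Fix $\theta$, $K>2$ and $\epsilon>0$. There is a constant $b$ and a $K$-balanced linear tree, filled by LookAheadInsert and with leaves of size $O(\log n)$, in which Search has cost at most $n^{\sin^2\theta+\epsilon}$ with probability $1-o(1)$. Routing a key takes $O(2^b\log n)$ time. The same placement is self-consistent for routers that are differences of two maxima of at most $2^{b-1}$ affine functions each.

The proof is in Appendix A.5. Sun et al. designed the CMT to accept any class of routers. By Theorems 3.1 and 3.4, this freedom can save a polynomial factor even with routers of constant size.

### 3.3 Single-Leaf Queries

Finally we consider the original Query operation. Its recall passes from one to zero at noise of order $1/\ln n$. Define

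$$\kappa_K=\frac{\exp(-t_{1/K}^2/2)}{\pi H(1/K)}.$$

**Theorem 3.5 (Recall).** Fix $K\ge2$ and $z>0$, and let $\theta=z/\ln n$. Every builder of self-consistent, $K$-balanced linear trees has recall at most $e^{-\kappa_Kz}+o(1)$. If $K>2$, then for every $\epsilon>0$ some builder has recall at least $e^{-\kappa_Kz}-\epsilon$ for all large $n$.

The proof is in Appendices A.3 and A.5. At the two extremes, $\kappa_2=1/(\pi\ln2)$ and $\kappa_K\sim2/\sqrt{\pi\ln K}$ as $K\to\infty$. This quantifies the remark of Sun et al. on balance: imbalance $K$ increases the tolerable noise by a factor of order $\sqrt{\ln K}$.

## 4 Conclusion

For balanced linear memory trees, self-consistency raises the query exponent on Gaussian keys to about the square root of what is otherwise attainable. The results are asymptotic and concern one input distribution. They limit worst-case guarantees, but structured data may be easier. We leave open the exact exponent for forests of $n^{\Omega(1)}$ trees and for quadratic routers.

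## A Theorems and proofs

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. In A.1 and A.2 the tree is fixed, $X\sim\gamma$, and $Y=\rho X+\tau N$. The pair $(X,Y)$ is exchangeable. Put

$$u_C(y)=\Pr(X\in C\mid Y=y).$$

If $C$ is convex with $\gamma(C)>0$, then $u_C$ is positive and smooth. It is also log-concave, since marginals of log-concave functions are log-concave (Prékopa, 1973).

### A.1 One Router

Call a probability measure *strongly log-concave* if it has a log-concave density with respect to $\gamma$. Such a measure $\nu$ gives the $\epsilon$-neighborhood of a set $B$ mass at least $\Phi(\Phi^{-1}(\nu(B))+\epsilon)$ (Bakry & Ledoux, 1996; also Caffarelli, 2000). Applying this to sublevel sets gives the following.

**Fact.** If $\nu$ is strongly log-concave and $\psi$ is $\beta$-Lipschitz, then the law of $\psi$ under $\nu$ is that of $m(G)$ for a nondecreasing $\beta$-Lipschitz function $m$. Explicitly, $m(g)=\inf\{w:\nu(\psi\le w)\ge\Phi(g)\}$.

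**Lemma A.1.** Let $C$ be convex, let $C'\subset C$ satisfy $0<\gamma(C')<\gamma(C)$, and put $q=u_{C'}/u_C$. Let $\nu$ be any strongly log-concave measure, and put $p'=\mathbb E_\nu q$. Then for every continuous convex function $\chi$ on $[0,1]$,

$$\mathbb E_\nu\,\chi(q)\le\mathbb E\,\chi(Q_{p'}).$$

**Proof:** Let $\beta=\rho/\tau$. We first show that $\Phi^{-1}\circ q$ is $\beta$-Lipschitz.

Condition on $Y=y$ and $X\in C$. Then $Z=(X-\rho y)/\tau$ is a standard Gaussian restricted to a convex set, so its law is strongly log-concave. Differentiating the Gaussian density gives, for any unit vector $e$,

$$\partial_eq(y)=\beta\,\mathrm{Cov}\big(\mathbf 1[X\in C'],\ e\cdot Z\big).$$

By the Fact, $e\cdot Z$ has the law of $m(G)$ with $m$ nondecreasing and $1$-Lipschitz. Among events of probability $q(y)$, an upper tail maximizes the covariance. Choosing $g$ with $\Pr(G>g)=q(y)$, we get

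$$\mathrm{Cov}\big(\mathbf 1[X\in C'],e\cdot Z\big)\le\mathrm{Cov}\big(\mathbf 1[G>g],m(G)\big)\le\mathrm{Cov}\big(\mathbf 1[G>g],G\big)=\phi(g).$$

The second inequality holds because $G-m(G)$ is nondecreasing in $G$. Thus $|\nabla q|\le\beta\,\phi(\Phi^{-1}(q))$, which is the Lipschitz bound.

Now apply the Fact to $\nu$. The law of $q$ is that of $\tilde q(G)$, where $\tilde q=\Phi\circ\tilde m$ and $\tilde m$ is nondecreasing and $\beta$-Lipschitz. Also $Q_{p'}=Q(G)$, where $Q(g)=\Phi(t_{p'}/\tau+\beta g)$.

The continuous functions $Q$ and $\tilde q$ both have Gaussian mean $p'$, so they take a common value $w$ at some point $g_0$. Since $\beta g-\tilde m(g)$ is nondecreasing, we have $Q\ge\tilde q\ge w$ to the right of $g_0$ and $Q\le\tilde q\le w$ to the left. On both sides, with $\chi'$ the right derivative,

$$\chi(Q)-\chi(\tilde q)\ \ge\ \chi'(\tilde q)(Q-\tilde q)\ \ge\ \chi'(w)(Q-\tilde q).$$

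The last expression has mean zero. ∎

We apply the lemma to two weights on cells, each with a one-dimensional counterpart:

$$W^{\rm list}_s(C)=\mathbb E\,u_C(Y)^{1+s},\qquad \Gamma^{\rm list}(s,p)=\mathbb E\,Q_p^{1+s},$$

$$W^{\rm leaf}_\theta(C)=\Pr(X\in C,\,Y\in C),\qquad \Gamma^{\rm leaf}(\theta,p)=\Pr(G_1\le t_p,\,G_2\le t_p).$$

Here $G_1,G_2$ are standard normals with correlation $\cos\theta$. In the first pair, $\theta$ is fixed and $s$ is a small parameter. In the second, the small parameter is $s=\theta$ itself. Plackett's (1954) formula gives

$$\Gamma^{\rm leaf}(\theta,p)=p-\frac1{2\pi}\int_0^\theta\exp\!\Big(-\frac{t_p^2}{1+\cos v}\Big)\,dv.\tag{1}$$

In both cases $0<\Gamma(s,p)\le\Gamma(0,p)=p$, and $\Gamma$ and $\partial_s\Gamma$ are continuous on $[0,1]\times(0,1)$. The *loss rate* $R(p)=-\partial_s[\Gamma(s,p)+\Gamma(s,1-p)]_{s=0}$ equals

$$R^{\rm list}(p)=\Psi(p),\qquad R^{\rm leaf}(p)=e^{-t_p^2/2}/\pi .$$

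**Lemma A.2.** Let a convex cell $C$ be split into $C_0,C_1$, both of positive mass. For either weight and any $s\in(0,1]$, there are $p_0',p_1'>0$ with sum $1$ such that

$$W_s(C_i)\le\Gamma(s,p_i')\,W_s(C)\qquad(i=0,1).$$

**Proof:** Let $q_i=u_{C_i}/u_C$. For each weight we choose a strongly log-concave $\nu$ and set $p_i'=\mathbb E_\nu q_i$.

For the list weight take $\nu\propto u_C^{1+s}\gamma$. Then $W_s(C_i)/W_s(C)=\mathbb E_\nu q_i^{1+s}$, and Lemma A.1 gives the claim.

For the leaf weight take $\nu\propto\mathbf 1_Cu_C\,\gamma$. Then $W_s(C_i)/W_s(C)=\mathbb E_\nu[q_i\mathbf 1_{C_i}]$. Exchangeability gives $\Pr(X\in C,Y\in C_i)=\Pr(X\in C_i,Y\in C)$, so $\nu(C_i)=p_i'$. Choose $w$ with $\Pr(Q_{p_i'}>w)=p_i'$. By Lemma A.1,

$$\mathbb E_\nu[q_i\mathbf 1_{C_i}]\le wp_i'+\mathbb E_\nu(q_i-w)_+\le wp_i'+\mathbb E(Q_{p_i'}-w)_+=\mathbb E\big[Q_{p_i'}\mathbf 1[Q_{p_i'}>w]\big].$$

Realize $Q_{p_i'}$ as $\Pr(G_1\le t_{p_i'}\mid G_2)$. The event $Q_{p_i'}>w$ is then $G_2<t_{p_i'}$, so the last expression equals $\Gamma^{\rm leaf}(\theta,p_i')$. ∎

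### A.2 A Fixed Tree

Call $p_i=\gamma(C_i)/\gamma(C)$ the *branch probabilities* of a node. The numbers $p_i'$ in Lemma A.2 can be far from these, and balance does not constrain them. The next lemma handles this by taking a geometric mean of weight and mass, which shrinks whenever $p'$ differs from $p$.

**Lemma A.3.** Fix either weight, $a\in(0,1)$, and $\lambda,\zeta\ge0$. Let $P=[1/K,1-1/K]$ for some $K\ge2$; if $\zeta>0$, we also allow $P=(0,1)$. Suppose that

$$\lambda H(p)-\zeta<R(p)\qquad\text{for all }p\in P.$$

Then there is $s_0\in(0,1]$ such that the following holds for $0<s\le s_0$. In every linear tree of depth at most $h$, with branch probabilities in $P$ and leaf cells $L$ of mass at most $\mu$,

$$\sum_L\gamma(L)^{1-a}\,W_s(L)^a\le\big(\mu^\lambda e^{\zeta h}\big)^{as}.\tag{2}$$

**Proof:** Give a node with cell $C$ at depth $k$ the potential

$$\gamma(C)^{1-a-a\lambda s}\,W_s(C)^a\,e^{-a\zeta sk}.$$

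The root has potential $1$. If the potentials of two children always sum to at most that of their parent, then the leaf potentials sum to at most $1$, which implies (2).

All cells of a linear tree are convex. By Lemma A.2, it therefore suffices to show that

$$F(s,p,p')=e^{-a\zeta s}\sum_{i=0,1}p_i^{\,1-a-a\lambda s}\,\Gamma(s,p_i')^a\le1$$

for all $p=p_0\in P$ and $p'=p_0'\in(0,1)$.

First let $P$ be compact. By Hölder's inequality, $F(0,p,p')=\sum_ip_i^{1-a}(p_i')^a\le1$, with equality only at $p'=p$. Also

$$\partial_sF(0,p,p)=a\big(\lambda H(p)-\zeta-R(p)\big)<0.$$

By compactness there is $\eta>0$ such that $\partial_sF<0$ whenever $s\le\eta$, $p\in P$ and $|p'-p|\le\eta$. Hence $F\le1$ in this region.

On the compact set where $p\in P$, $p'\in[0,1]$ and $|p'-p|\ge\eta$, the function $F(0,p,p')$ is bounded away from $1$. Since $\Gamma(s,p')\le p'$, we have

$$F(s,p,p')\le(\min_ip_i)^{-a\lambda s}F(0,p,p').$$

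So $F\le1$ there as well, for all $s$ below a uniform threshold.

Now let $\zeta>0$ and $P=(0,1)$. Take $s$ small enough that $x=a\lambda s/(1-a)\le1/2$. Hölder's inequality and the convexity of $x\mapsto\ln\sum_ip_i^{1-x}$ give

$$F\le e^{-a\zeta s}\Big(\sum_ip_i^{1-x}\Big)^{1-a}\le\exp\Big(as\big[2\lambda\ln(\sqrt{p_0}+\sqrt{p_1})-\zeta\big]\Big).$$

This is at most $1$ for $p$ outside a compact interval that depends only on $\lambda$ and $\zeta$. The first case covers that interval. ∎

**Lemma A.4.** Assume the hypotheses of Lemma A.3.

(a) Take the list weight, $a=1/2$ and $s=s_0$. For any rule choosing a set $\mathcal L(y)$ of at most $M$ leaves,

$$\Pr\big(\text{the leaf of }X\text{ is in }\mathcal L(Y)\big)\le2\big(M\mu^\lambda e^{\zeta h}\big)^{s/4}.$$

(b) Take the leaf weight, $\zeta=0$ and $\theta\le s_0$. Then $X$ and $Y$ reach the same leaf with probability at most $\mu^{a\lambda\theta}$.

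**Proof:** (a) Put $B=\mu^\lambda e^{\zeta h}$. We may assume $MB\le1$. For any $w>0$, the probability is

$$\sum_L\mathbb E\big[u_L(Y)\mathbf 1[L\in\mathcal L(Y)]\big]\le Mw+\sum_L\mathbb E\big[u_L(Y)\mathbf 1[u_L(Y)>w]\big].$$

Each term of the last sum is at most $\gamma(L)$ and at most $w^{-s}W_s(L)$, hence at most their geometric mean. By (2), the total is at most $Mw+(B/w)^{s/2}$. Take $w=\sqrt{B/M}$.

(b) The probability is $\sum_LW_\theta(L)$. Since $W_\theta(L)\le\gamma(L)$, it is at most the left side of (2). ∎

### A.3 Learned Trees

A learned tree depends on the target's key. We remove this dependence by discarding the bottom of the tree.

Fix $\delta\in(0,1)$. Condition on all randomness of the builder other than the keys; the bounds below are uniform in it. Call a node *heavy* if it holds more than $n^\delta$ memories. For large $n$, heavy nodes are internal. The *trunk* of a tree consists of its heavy nodes and their children. Let $\Theta$ describe all trunks together with their records, and set $\Theta=\bot$ if the forest lacks a required property.

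In every theorem the depth is $h=O(\log n)$, because a $K$-balanced tree has depth at most $K\ln n$.

**Lemma A.5.** Consider self-consistent forests of depth $O(\log n)$.

(i) The law of $(\Theta,X_J,Y)$ is within total variation $n^{-\delta/2+o(1)}$ of the law with the same marginals in which $(X_J,Y)$ is independent of $\Theta$.

(ii) Fix $K'>K\ge2$. Except with probability $\exp(-n^{\Omega(1)})$, all trunk leaves have mass at most $2n^{\delta-1}$. If the forest is $K$-balanced, then on the same event all branch probabilities in the trunks are at least $1/K'$.

(iii) The order in which Search opens trunk nodes is a function of $(\Theta,Y)$.

**Proof:** (i) A tree has at most $n^{1-\delta}$ heavy nodes at each depth, so $\Theta$ can be encoded in $n^{1-\delta+o(1)}$ bits. The keys are independent, and $J$ is independent of the keys and $\Theta$. Hence the mutual information satisfies

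$$I(\Theta;X_J)\le\frac1n\sum_jI(\Theta;X_j)\le\frac1n\,I(\Theta;X_1,\dots,X_n)\le n^{-\delta+o(1)}.$$

Pinsker's inequality gives the claim for $(\Theta,X_J)$. Generating $Y$ from $X_J$ with fresh noise does not increase the distance.

(ii) A cell is determined by the records and turns on its path. It therefore belongs to a family of $2^{O(Sh)}=\exp(n^{o(1)})$ sets that is fixed before the keys are drawn. By self-consistency, a node with cell $C$ holds exactly the keys lying in $C$. Call their number $n_C$.

Let $m_0=n^\delta/(2K)$ and fix $\eta\in(0,1/2]$. Bernstein's inequality and a union bound show that

$$|n_C-n\gamma(C)|\le\eta\max\{n\gamma(C),m_0\}$$

for the whole family, except with probability $\exp(n^{o(1)}-\eta^2m_0/3)$.

On this event, $n_C\le n^\delta$ implies $n\gamma(C)\le2n^\delta$. In a $K$-balanced forest, every trunk node has $n_C\ge2m_0$. This forces $n\gamma(C)\ge m_0$, and so $|n_C-n\gamma(C)|\le\eta\,n\gamma(C)$. Branch probabilities are then at least $(1-\eta)/((1+\eta)K)$, which exceeds $1/K'$ for small $\eta$.

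(iii) The priorities of trunk nodes depend only on $(\Theta,Y)$. Opening a node outside the trunks adds no trunk node to the frontier. Thus the next trunk node to be opened is always the trunk node of highest priority in the frontier. ∎

Suppose Search finds the target at cost at most $M$. Then in some tree, $X_J$ lies in one of the first $M$ trunk leaves in the order given by (iii). Use (i) to make $\Theta$ independent of $(X_J,Y)$, condition on a value of $\Theta$ satisfying (ii), and apply Lemma A.4(a) to each trunk. Whenever $\lambda$ and $\zeta$ satisfy the hypothesis of Lemma A.3 for these trunks, we obtain

$$\Pr(\text{cost}\le M)\le2S\Big(M\,(2n^{\delta-1})^\lambda e^{\zeta h}\Big)^{s_0/4}+n^{-\delta/2+o(1)}.\tag{3}$$

**Proof of Theorem 3.1(a):** We may assume $\epsilon<\sigma_K$. Put $\lambda=\sigma_K-\epsilon/2$, $\zeta=0$ and $\delta=\epsilon/4$. Choose $K'>K$ with $\sigma_{K'}>\lambda$. Since $H$ and $\Psi$ are symmetric about $1/2$, the hypothesis of Lemma A.3 holds on $[1/K',1-1/K']$. For $M=n^{\sigma_K-\epsilon}$, the bracket in (3) is at most $2n^{-\epsilon/4}$. ∎

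**Proof of Theorem 3.3:** We may assume $\epsilon<1$. Put

$$\lambda=\sigma_K,\qquad\zeta=(\sigma_K-\tau^2)H(1/K)+\frac{\epsilon}{2A},\qquad\delta=\epsilon/4.$$

Appendix A.4 shows that $\Psi(p)>\tau^2H(p)$ for all $p\in(0,1)$, so $\zeta>0$. On $[1/K,1-1/K]$ we have $\lambda H\le\Psi$. Elsewhere we have $\lambda H\le\Psi+(\sigma_K-\tau^2)H(1/K)$. Thus Lemma A.3 applies with $P=(0,1)$, after contracting any trunk node that has a child of mass zero.

Since $A\zeta\le(\sigma_K-\tau^2+\epsilon)/2$, the bracket in (3) is at most $2n^{-\epsilon/4}$ for $M=n^{(\sigma_K+\tau^2)/2-\epsilon}$. ∎

**Proof of the upper bound on recall in Theorem 3.5:** We have $R^{\rm leaf}(p)/H(p)=\sqrt{2/\pi}\,/\,r(t_p)$. Appendix A.4 shows that $r$ is nondecreasing in $|t|$, so the minimum of this ratio over $[1/K,1-1/K]$ is $\kappa_K$.

Fix $a\in(0,1)$ and $0<\lambda<\kappa_K$, and choose $K'>K$ with $\kappa_{K'}>\lambda$. If Query reaches the target's leaf, then $X_J$ and $Y$ lie in the same trunk leaf. For large $n$ we have $\theta\le s_0$, and Lemmas A.5 and A.4(b) bound the recall by

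$$(2n^{\delta-1})^{a\lambda z/\ln n}+o(1)=e^{-a\lambda(1-\delta)z}+o(1).$$

Let $a\to1$, $\lambda\to\kappa_K$ and $\delta\to0$. ∎

### A.4 The Exponent

**Proof of Theorem 3.2:** Write $t=t_p$. Substituting $v=(t+\rho G)/\tau$ gives

$$\Psi(p)=\int r(v)\,\phi(v)\,\frac\tau\rho\,\phi\Big(\frac{\tau v-t}{\rho}\Big)\,dv.$$

Since $v^2+(\tau v-t)^2/\rho^2=t^2+(v-\tau t)^2/\rho^2$, the integral equals $\tau\phi(t)\,\mathbb E\,r(\tau t+\rho G)$. Hence

$$\frac{\Psi(p)}{H(p)}=\tau\,\frac{\mathbb E\,r(\tau t+\rho G)}{r(t)}.\tag{4}$$

Next we show that the even function $r$ is nondecreasing in $|t|$. Let $U(p)=\phi(t_p)$, so that $r=H/U$ and $U''=-1/U$. Then

$$\frac{H''(p)}{U''(p)}=\frac{\phi(t)}{\Phi(t)}+\frac{\phi(t)}{1-\Phi(t)}.$$

The function $\phi/(1-\Phi)$ is convex on $\mathbb R$ (Sampford, 1953). So the right side is even and convex in $t$, and is therefore nonincreasing in $p\in(0,1/2]$.

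Since $H'(1/2)=U'(1/2)=0$, the ratio $H'(p)/U'(p)$ is the average of $H''/U''$ over $[p,1/2]$ with weight $-U''$. It is thus nonincreasing. Since $H(0)=U(0)=0$, the ratio $H(p)/U(p)$ is the average of $H'/U'$ over $[0,p]$ with weight $U'$. It is nonincreasing too, as claimed.

The lower bound on $\sigma_K$ now follows from (4), using $r\ge r(0)$ in the numerator and $r(t)\le r(t_{1/K})$ in the denominator. The upper bound follows by taking $p=1/2$ and using $r(\rho G)\le r(G)$.

For the strict inequality, fix $p\in(0,1)$. The quantity $i(\rho)=H(p)-\Psi(p)$ is the mutual information between $\mathbf 1[G_1\le t]$ and $G_2$. Gaussian noise of correlation $\alpha$ contracts relative entropy with respect to $N(0,1)$ by a factor $\alpha^2$; this is a standard form of the logarithmic Sobolev inequality (Gross, 1975). Hence

$$i(\rho)/\rho^2\le i(\rho')/\rho'^2\qquad\text{for }\rho\le\rho'<1.$$

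Take $\rho'$ so close to $1$ that $\tau'=\sqrt{1-\rho'^2}<r(0)/r(t)$. At this correlation, (4) gives $\Psi(p)>\tau'^2H(p)$, that is, $i(\rho')<\rho'^2H(p)$. Therefore $i(\rho)<\rho^2H(p)$, which says that $\Psi(p)>\tau^2H(p)$. Since the minimum defining $\sigma_K$ is attained, $\sigma_K>\tau^2$.

Finally, a law with mean $w$ has relative entropy at least $w^2/2$ with respect to $N(0,1)$. For $t<0$, this gives

$$i(\rho)\ge\frac p2\big(\mathbb E[G_2\mid G_1\le t]\big)^2\ge\frac{p\rho^2t^2}2.$$

As $p\to0$ we have $H(p)\sim pt^2/2$. So $\Psi(p)/H(p)\to\tau^2$, and hence $\sigma_K\to\tau^2$. ∎

### A.5 Constructions

Fix $K>2$ and a small $\delta>0$. Each construction begins with a *top*: a tree and a placement rule, both fixed in advance, with the following properties.

- The top has depth $O(\log n)$ and uses $O(\log n)$ coordinates.
- A Gaussian key takes each branch with conditional probability at least a constant larger than $1/K$.
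- A Gaussian key reaches each top leaf with probability $\Theta(n^{\delta-1})$.

Below each top leaf, split the keys at their median, using a fresh coordinate at each level, until at most $\ln n$ remain. These lower nodes inherit the priority of their top leaf.

With probability $1-o(1)$, Chernoff bounds show that the top is $K$-balanced and that each top leaf holds $\Theta(n^\delta)$ keys. The median splits are $K$-balanced for large $n$, because $K>2$. Also with probability $1-o(1)$, the values of each coordinate in use are bounded by $n$ and separated by $n^{-3}$. So $O(\log n)$ bits suffice for each threshold.

**Lemma A.6.** Suppose the priorities in the top are nonnegative and satisfy $\sum_v\mathbb E\,\pi_v(Y)\le1$ at each depth. Suppose also that, with probability $1-o(1)$, all nodes on the target's path have priority at least $n^{-\alpha}$. Then the cost is at most $n^{\alpha+\delta+o(1)}$ with probability $1-o(1)$.

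**Proof:** Until the target's leaf is opened, some node of its path is in the frontier. So every opened node has priority at least $n^{-\alpha}$. By Markov's inequality, the expected number of such top nodes is $O(n^\alpha\log n)$. Their number is thus at most $n^\alpha\ln^2n$ with probability $1-o(1)$. Each top leaf accounts for $O(n^\delta)$ further cost. ∎

**Proof of Theorem 3.1(b):** Choose $p\in(1/K,1/2]$ with $t_p$ rational and $\Psi(p)/H(p)\le\sigma_K+\epsilon/4$. At level $j$ of the top, test whether the $j$th coordinate exceeds $t_p$. Stop when the cell has mass at most $n^{\delta-1}$. Place keys by following the routers.

Along the target's path, $-\ln\gamma(C)$ is a sum of independent, identically distributed terms of mean $H(p)$. With probability $1-o(1)$, the path therefore leaves the top within $h_0=\lfloor\ln n/H(p)\rfloor$ levels.

Give a top node with cell $C$ the priority $u_C(y)$. These priorities sum to at most $1$ at each depth. Along the target's path, $-\ln u_C(Y)$ is a sum of independent, identically distributed nonnegative terms of mean $\Psi(p)$. By the law of large numbers, the first $h_0$ such terms total at most $(\sigma_K+\epsilon/2)\ln n$ with probability $1-o(1)$. Apply Lemma A.6 with $\delta=\epsilon/4$. ∎

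**Proof of the lower bound on recall in Theorem 3.5:** Use the same tree, with $p$ slightly above $1/K$. By (1), each of the first $h_0$ coordinate tests separates $X_J$ from $Y$ with probability $(1+o(1))\,\theta R^{\rm leaf}(p)$, independently of the others. So they reach the same top leaf with probability at least

$$\exp\big(-zR^{\rm leaf}(p)/H(p)\big)-o(1).$$

Now consider a median node on the target's path that holds $m$ keys, and let $k=\lfloor m/2\rfloor$. Its coordinate is fresh, so the target has rank $k$ or $k+1$ with probability $2/m$.

Otherwise, the router can separate $X_J$ from $Y$ only if the value of rank $k-1$ or $k+1$ among the *other* keys lies between their coordinates. These two values are independent of the coordinates of $X_J$ and $Y$. By (1), each lies between them with probability at most $\theta/\pi$.

There are $O(\delta\log n)$ median levels, and $m$ decreases geometrically down to $\ln n$. The total probability of a separation at these levels is therefore $O(\delta z)+o(1)$. Take $\delta$ small and $p$ close to $1/K$. ∎

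**Proof of Theorem 3.4:** The top is a complete binary tree of depth $h=b\lfloor(1-\delta)\log_2n/b\rfloor$, divided into layers of $b$ levels. Each layer has its own $2^b-1$ coordinates. Every depth-$b$ subtree in the layer assigns these coordinates bijectively to its internal nodes, in the same way. The router $g_u(x)$ is the coordinate assigned to $u$. Keys are placed by LookAheadInsert down to depth $h$.

Within a block, negating the coordinate of a node and exchanging the coordinates of its two subtrees preserves $\gamma$. These symmetries act transitively on the $2^b$ exits, and ties have probability zero. So all exits are equally likely, and each branch has conditional probability $1/2$.

The increases of $\ell_v(X_J)$ across successive layers are independent copies of a variable $M_b$. This is the maximum, in generation $b$, of a branching random walk in which the two children of a particle have displacements $G$ and $-G$. The Hammersley–Kingman–Biggins theorem (see Shi, 2015, Chapter 1) allows dependent siblings. It gives, almost surely,

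$$\frac{M_b}{b}\ \to\ \inf_{x>0}\frac{\ln\mathbb E[e^{xG}+e^{-xG}]}{x}=\sqrt{2\ln2}.$$

The $2^b$ positions sum to zero, so $M_b\ge0$ and Fatou's lemma applies. The usual bound on Gaussian maxima gives $\mathbb EM_b\le b\sqrt{2\ln2}$. Hence $\xi=\rho\,\mathbb EM_b/b$ satisfies $\xi^2<2\ln2$ and tends to $\rho\sqrt{2\ln2}$. Fix $b$ so that

$$1-\frac{\xi^2}{2\ln2}\le\tau^2+\epsilon/4.$$

Give a top node $v$ at depth $k$ the priority

$$\pi_v(y)=2^{-k}\exp\big(\xi\,\ell_v(y)-k\xi^2/2\big).$$

For fixed $v$ we have $\ell_v(Y)\sim N(0,k)$, so $\mathbb E\,\pi_v(Y)=2^{-k}$.

On the target's path, $\ell_v(Y)=\rho\,\ell_v(X_J)+\tau\,\ell_v(N)$ has independent, identically distributed layer increments of mean $b\xi$. Its variation inside a layer is at most the sum of the absolute values of that layer's coordinates of $Y$. With probability $1-o(1)$, this is $o(\log n)$ in every layer. By the strong law of large numbers, with probability $1-o(1)$ we then have $\ell_v(Y)=k\xi+o(\log n)$ uniformly along the path. Since $k\le\log_2n$,

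$$\ln\pi_v(Y)=-k\big(\ln2-\xi^2/2\big)+o(\log n)\ge-(\tau^2+\epsilon/2)\ln n.$$

Lemma A.6 with $\delta=\epsilon/4$ gives the cost bound. LookAheadInsert spends $O(2^b)$ time per layer and $O(1)$ per median level.

For the last claim, replace the router at each top node $u$ by

$$\max_{v\text{ on the right}}(\ell_v-\ell_u)\ -\ \max_{v\text{ on the left}}(\ell_v-\ell_u),$$

where $v$ ranges over the exits of $u$'s block that lie in the indicated subtree of $u$. Following these routers leads to the exit with the largest $\ell_v$, which is where LookAheadInsert sent the key. ∎
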